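# A short proof of weak convergence for the forward-backward algorithm with inertial and correction terms and linesearch

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the weak convergence theorem of Kesornprom, Cholamjiak and Suantai for a forward-backward algorithm with an inertial term, two correction terms and a linesearch in Hilbert spaces. The inertial step is a convex combination of earlier points, and the two forward-backward steps together decrease one convex function. Convergence then follows from an elementary recursion. We assume that a minimizer exists, that the stepsizes are bounded away from zero, and that the inertial parameters $\alpha_n\in(-1,0]$ are bounded away from $-1$. The last condition is weaker than the monotonicity of $\{\alpha_n\}$ used in the original proof, and an example shows that it cannot be omitted. All other parameters keep their full ranges.

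*2020 Mathematics Subject Classification.* 65K10; 90C25.

*Key words and phrases.* convex minimization; linesearch; inertial method; correction term; Moreau envelope; weak convergence.

## 1. Introduction

This paper concerns the convergence of a forward-backward method for the convex minimization problem

$$\min_{x\in H} f(x)+g(x), \tag{1.1}$$

where $H$ is a real Hilbert space, $f,g:H\to(-\infty,+\infty]$ are proper, convex and lower semicontinuous, and $f$ is differentiable on a neighbourhood of $\operatorname{dom}g$. We write $\Omega$ for the set of solutions. The basic method for (1.1) is the iteration

$$x_{n+1}=\operatorname{prox}_{\lambda_ng}(x_n-\lambda_n\nabla f(x_n)), \tag{1.2}$$

whose stepsizes are classically chosen from a Lipschitz constant of $\nabla f$.

In 2016, Bello Cruz and Nghia [2] analysed (1.2) with a linesearch that needs no such constant. In 2017, Salzo [11] enlarged the range of the linesearch parameter by combining a quasi-Fejér inequality with the decrease of the objective. In 2019, Kankam et al. [6] studied a linesearch involving two consecutive forward-backward steps.

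In 2026, Kesornprom, Cholamjiak and Suantai [7] combined a linesearch of this kind with the inertial and correction terms of Izuchukwu et al. [5]. Their method takes two forward-backward steps from the point

$$w_n=x_n+\alpha_n(x_n-x_{n-1})+\delta(1+\alpha_n)(w_{n-1}-x_n)-\alpha_n\delta(w_{n-2}-x_{n-1}), \tag{1.3}$$

where $\alpha_n\in(-1,0]$ and $\delta\in[0,1)$. Their Theorem 3.1 asserts weak convergence to a point of $\Omega$ when the stepsizes are bounded away from zero. Its proof, the only one known to us, introduces an auxiliary sequence, expands several squared norms, and builds a four-term energy whose coefficients depend on $n$.

Two points in that argument affect what has to be proved.

- The proof uses $\Omega\ne\emptyset$ and, just before [7, (3.34)], the condition $\alpha_{n-1}\le\alpha_n$. Neither appears in the statement. With no restriction beyond $\alpha_n\in(-1,0]$, the statement is false even when $\Omega\neq\emptyset$ (Example 4.1).
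- A factor $2$ is lost in the last line of [7, (3.13)]. The resulting estimate $\|x_{n+1}-p\|\le\|w_n-p\|$ for $p\in\Omega$ can fail when the linesearch parameter $\mu\in(0,1)$ is close to $1$ (Example 4.2).

We prove the theorem for every $\mu\in(0,1)$, assuming $\Omega\ne\emptyset$ and $\inf_n\alpha_n>-1$ in addition to its stepsize condition. Every nondecreasing sequence in $(-1,0]$ is therefore covered. The proof follows the values of a single convex function along $\{w_n\}$. Since (1.3) is a convex combination, one use of Jensen's inequality handles the inertial term and both correction terms. Neither the demiclosedness of the subdifferential nor the uniform continuity of $\nabla f$ is needed.

Several ingredients are known. Iterating from convex combinations of earlier points goes back to Mann [8]. The closest general theory is that of Combettes and Glaudin [3], which also reduces convergence to a scalar recursion. It requires quasinonexpansive steps, so Example 4.2 prevents its direct use here. The idea of offsetting an increase of the distance by a decrease of the objective appears in [11], and our last step is Opial's argument [10]. What we add is the choice of the convex function: a squared distance plus a multiple of a Moreau envelope [9] of the objective.

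Section 2 contains two elementary lemmas with their proofs. Section 3 recalls the algorithm and proves the theorem. Section 4 gives the two examples and shows what remains true for arbitrary $\alpha_n\in(-1,0]$. Section 5 concludes the paper.

## 2. Preliminaries

We write $x_n\rightharpoonup x$ for weak convergence. The following assumptions are in force throughout.

- **(I)** $f,g:H\to(-\infty,+\infty]$ are proper, convex and lower semicontinuous, $\operatorname{dom}g\subseteq\operatorname{dom}f$, and $\Omega\ne\emptyset$.
- **(II)** $f$ is Fréchet differentiable on an open set containing $\operatorname{dom}g$.

Put $F=f+g-\min(f+g)$. Then $F\ge0$, $\operatorname{dom}F=\operatorname{dom}g$ and $\Omega=\{x:F(x)=0\}$.

We use three textbook facts; see [1].

- For $t>0$, the point $v=\operatorname{prox}_{tg}(z)$ lies in $\operatorname{dom}g$ and is characterized by $(z-v)/t\in\partial g(v)$.
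- A convex lower semicontinuous function is weakly lower semicontinuous.
- For $\gamma>0$, the Moreau envelope

$$E_\gamma(x)=\inf_{q\in\operatorname{dom}g}\Big\{F(q)+\frac{\|x-q\|^2}{2\gamma}\Big\} \tag{2.4}$$

is convex, being a partial infimum of a jointly convex function. It is finite on $H$, and $0\le E_\gamma\le F$.

The first lemma is the usual estimate for one forward-backward step; compare [2, Proposition 4.1].

**Lemma 2.1.** *Let $t>0$, let $f$ be differentiable at $u$, and let $v=\operatorname{prox}_{tg}(u-t\nabla f(u))$. Then, for all $q\in\operatorname{dom}g$,*

$$t\,(F(v)-F(q))\le\langle u-v,v-q\rangle+t\,\|\nabla f(u)-\nabla f(v)\|\,\|u-v\|.$$

*Proof.* Add the subgradient inequalities

$$\begin{aligned}
g(v)-g(q)&\le\langle (u-v)/t-\nabla f(u),\,v-q\rangle,\\
f(u)-f(q)&\le\langle\nabla f(u),u-q\rangle,\\
f(v)-f(u)&\le\langle\nabla f(v),v-u\rangle.
\end{aligned}$$

The gradient terms sum to $\langle\nabla f(u)-\nabla f(v),u-v\rangle$. Multiply by $t$ and apply the Cauchy–Schwarz inequality. □

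The second lemma is a variant, with variable coefficients, of Copson's generalization of monotone sequences [4].

**Lemma 2.2.** *Let $\varepsilon>0$, $\theta_n\in[\varepsilon,1]$ and $s_n,d_n\ge0$ satisfy*

$$s_{n+1}\le\theta_n(s_n-d_n)+(1-\theta_n)s_{n-1},\qquad n\ge2.$$

*Then $\{s_n\}$ converges and $d_n\to0$.*

*Proof.* Let $M_n=\max\{s_n,s_{n-1}\}$. Both $s_n$ and $s_{n+1}+\varepsilon d_n$ are at most $M_n-\varepsilon(M_n-s_n)$. Hence

$$0\le\varepsilon(M_n-s_n)\le M_n-M_{n+1}.$$

So $\{M_n\}$ decreases to a limit, and $\{s_n\}$ has the same limit. Finally, $\varepsilon d_n\le M_n-s_{n+1}\to0$. □

## 3. Main results

We first recall the method of [7].

**Algorithm 3.1.** **Initialization:** Choose $w_{-1},w_0,x_0,x_1\in H$, $\sigma>0$, $\rho,\mu\in(0,1)$, $\delta\in[0,1)$ and $\{\alpha_n\}\subset(-1,0]$.

**Iterative step:** For $n\ge1$, proceed as follows.

**Step 1.** Define $w_n$ by (1.3).

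**Step 2.** Set

$$y_n=\operatorname{prox}_{\lambda_ng}(w_n-\lambda_n\nabla f(w_n)),\qquad x_{n+1}=\operatorname{prox}_{\lambda_ng}(y_n-\lambda_n\nabla f(y_n)),$$

where $\lambda_n$ is the first of $\sigma,\sigma\rho,\sigma\rho^2,\dots$ for which these points satisfy

$$\lambda_n\big(\|\nabla f(w_n)-\nabla f(y_n)\|+\|\nabla f(y_n)-\nabla f(x_{n+1})\|\big)\le\frac\mu2\big(\|w_n-y_n\|+\|y_n-x_{n+1}\|\big). \tag{3.5}$$

**Step 3.** Stop if $y_n=w_n$ or $x_{n+1}=y_n$. Otherwise continue with $n+1$.

**Remark 3.1.** If the algorithm stops, then $y_n\in\Omega$ by Lemma 2.1 with $u=v$. As in [7], the theorem therefore concerns an infinite sequence generated by the algorithm. This presupposes that $\nabla f(w_n)$ exists and that each linesearch terminates. If $\nabla f$ is $L$-Lipschitz on $H$, then every stepsize at most $\mu/(2L)$ satisfies (3.5), so $\lambda_n\ge\min\{\sigma,\mu\rho/(2L)\}$.

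**Theorem 3.1.** *Assume (I) and (II), and let $\{x_n\}$ be generated by Algorithm 3.1 with $\lambda_n\ge\lambda$ for some $\lambda>0$. Suppose that $\inf_n\alpha_n>-1$, which holds in particular if $\{\alpha_n\}$ is nondecreasing. Then $\{x_n\}$ converges weakly to a point of $\Omega$, and $(f+g)(x_n)\to\min(f+g)$.*

*Proof.* Let $p\in\Omega$ be arbitrary, and put

$$c=1-\mu,\qquad r_n=\|w_n-y_n\|^2+\|y_n-x_{n+1}\|^2.$$

With $E=E_{c\lambda}$ as in (2.4), define the finite, nonnegative, convex function

$$V_p(x)=\|x-p\|^2+\frac{4\sigma}{c}E(x).$$

*The forward-backward steps decrease $V_p$.* Apply Lemma 2.1 to both steps and add. By (3.5), the two gradient terms total at most $\frac\mu2(\|w_n-y_n\|+\|y_n-x_{n+1}\|)^2\le\mu r_n$. Thus, for all $q,q'\in\operatorname{dom}g$,

$$\lambda_n\big[F(y_n)-F(q)+F(x_{n+1})-F(q')\big]\le\langle w_n-y_n,y_n-q\rangle+\langle y_n-x_{n+1},x_{n+1}-q'\rangle+\mu r_n. \tag{3.6}$$

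For $q=q'=p$, the left side is nonnegative and the inner products sum to $\frac12(\|w_n-p\|^2-\|x_{n+1}-p\|^2-r_n)$. Hence

$$\|x_{n+1}-p\|^2\le\|w_n-p\|^2+(2\mu-1)r_n. \tag{3.7}$$

For $q'=y_n$, the inner products sum to $\langle w_n-y_n,w_n-q\rangle-r_n$. Hence

$$\lambda_n\big(F(x_{n+1})-F(q)\big)\le\sqrt{r_n}\,\|w_n-q\|-cr_n\le\frac{\|w_n-q\|^2}{2c}-\frac c2r_n. \tag{3.8}$$

Divide by $\lambda_n\in[\lambda,\sigma]$ and take the infimum over $q$ to get

$$E(x_{n+1})\le F(x_{n+1})\le E(w_n)-\frac{c}{2\sigma}r_n. \tag{3.9}$$

Since $2\mu-1\le1$, adding $4\sigma/c$ times (3.9) to (3.7) gives

$$V_p(x_{n+1})\le V_p(w_n)-r_n. \tag{3.10}$$

*The inertial step is an average.* With $\theta_n=1+\alpha_{n+1}\in(0,1]$, formula (1.3) reads

$$w_{n+1}=\theta_n\big[(1-\delta)x_{n+1}+\delta w_n\big]+(1-\theta_n)\big[(1-\delta)x_n+\delta w_{n-1}\big]. \tag{3.11}$$

By convexity and (3.10), for $n\ge2$,

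$$V_p(w_{n+1})\le\theta_n\big[V_p(w_n)-(1-\delta)r_n\big]+(1-\theta_n)V_p(w_{n-1}). \tag{3.12}$$

Since $\inf_n\theta_n>0$, Lemma 2.2 shows that $\{V_p(w_n)\}$ converges and $r_n\to0$. In particular, $\{w_n\}$ is bounded and $x_{n+1}-w_n\to0$.

*Passing to the limit.* The first inequality in (3.8), with $q=p$, gives

$$0\le\lambda F(x_{n+1})\le\sqrt{r_n}\,\|w_n-p\|\to0.$$

The sequences $\{x_n\}$ and $\{w_n\}$ have the same weak cluster points, and these lie in $\Omega$ because $F$ is weakly lower semicontinuous. If $p$ and $p'$ are two of them, then

$$V_p(w_n)-V_{p'}(w_n)=2\langle w_n,p'-p\rangle+\|p\|^2-\|p'\|^2$$

converges. Taking limits along the two subsequences gives $\langle p,p'-p\rangle=\langle p',p'-p\rangle$, so $p=p'$. The bounded sequence $\{x_n\}$ thus has exactly one weak cluster point, and converges weakly to it. □

**Remark 3.2.** For $\mu<1/2$, inequality (3.7) is already a descent estimate, and the proof works with $V_p(x)=\|x-p\|^2$ and with $(1-2\mu)r_n$ in place of $r_n$ in (3.10) and (3.12). The envelope serves to cover the rest of the interval $(0,1)$. We use $E$ instead of $F$ because the initial points are arbitrary, so $F(w_n)$ may be infinite.

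**Special case:** If $g$ is the indicator function of a nonempty closed convex set $C$, then $\operatorname{prox}_{tg}$ is the metric projection $P_C$. Theorem 3.1 then gives the following form of [7, Corollary 3.1].

**Corollary 3.1.** *Let $f$ be proper, convex and lower semicontinuous, Fréchet differentiable on an open set containing $C$, and suppose that it attains its minimum over $C$. Let $\{x_n\}$ be generated by Algorithm 3.1 with $P_C$ in place of the proximal operator. If $\inf_n\lambda_n>0$ and $\inf_n\alpha_n>-1$, then $\{x_n\}$ converges weakly to a minimizer of $f$ over $C$.*

## 4. Examples and the role of the assumptions

Nothing in this section is needed for the proof above. In both examples $\nabla f$ is globally Lipschitz, so all the assumptions stated in [7] hold.

**Example 4.1** (A restriction on $\{\alpha_n\}$ is necessary). Let $H=\mathbb R^2$, $f(\xi,\eta)=\xi^2/2$ and $g=0$, so that $\Omega=\{0\}\times\mathbb R$. Take

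$$\sigma=\tfrac14,\quad\mu=\tfrac12,\quad\delta=0,\quad\alpha_n=-1+\frac1{(n+1)^2},\quad x_0=(1,0),\quad x_1=(1,1).$$

Since $\nabla f$ is $1$-Lipschitz, $\lambda_n=1/4$ for all $n$. Writing $x_n=(\xi_n,\eta_n)$, we have

$$\xi_{n+1}=\tfrac9{16}\big((1+\alpha_n)\xi_n-\alpha_n\xi_{n-1}\big),\qquad\eta_{n+1}-\eta_n=\alpha_n(\eta_n-\eta_{n-1}).$$

The first coordinates stay positive, so the algorithm never stops. However,

$$|\eta_{n+1}-\eta_n|=\prod_{k=1}^n\Big(1-\frac1{(k+1)^2}\Big)=\frac{n+2}{2(n+1)}\to\frac12 .$$

Hence $\{x_n\}$ does not converge.

**Example 4.2** (The distance to a solution can increase). In $\mathbb R^2$, let $a=(3.4,\,0.234)$, $b=(2.6,\,0.016)$ and $e=(1,0)$. Let $h$ be the convex $C^1$ function that vanishes on $(-\infty,23.4]$ and whose derivative is affine on $[23.4,23.8]$ and equal to $1$ on $[23.8,\infty)$. Put

$$f(x)=h(\langle a,x\rangle),\qquad g(x)=\max\{0,\ \langle e,x\rangle,\ \langle b,x\rangle-1.6\}.$$

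Both functions are nonnegative and vanish at $p=(0,100)$, so $p\in\Omega$.

Take $\sigma=1$ and $\mu=0.99$, and let all four initial points equal $a+b+e=(7,\,0.25)$. Then $w_1=a+b+e$, and

$$\nabla f(w_1)=a,\qquad\nabla f(e)=\nabla f(0)=0,\qquad b\in\partial g(e),\qquad e\in\partial g(0).$$

The stepsize $1$ therefore gives $y_1=\operatorname{prox}_g(b+e)=e$ and $x_2=\operatorname{prox}_g(e)=0$. It is accepted, since the left side of (3.5) is $\|a\|<3.41$ and the right side exceeds $0.495\cdot7=3.465$. But

$$\|x_2-p\|^2=10000>9999.0625=\|w_1-p\|^2 .$$

Thus [7, (3.17)] fails here, and the envelope term cannot be removed from (3.10).

Finally, the inequalities of Section 3 show that the only possible failure for unrestricted $\alpha_n$ is oscillation between different minimizers.

**Proposition 4.1.** *Assume (I) and (II), and let $\{x_n\}$ be generated by Algorithm 3.1 with $\lambda_n\ge\lambda>0$ and arbitrary $\alpha_n\in(-1,0]$. Then $\{x_n\}$ is bounded, $F(x_n)\to0$, and all weak cluster points of $\{x_n\}$ lie in $\Omega$. In particular, if $\Omega=\{p\}$, then $x_n\rightharpoonup p$.*

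*Proof.* Fix $p\in\Omega$. Relations (3.6)–(3.12) were obtained without using $\inf_n\alpha_n>-1$. By (3.12) and (3.10), the sequences $\{w_n\}$, $\{E(w_n)\}$ and $\{x_n\}$ are bounded. Choose $R>0$ with $\|w_n-p\|\le R$ for all $n$. Then (3.8) gives $\lambda F(x_{n+1})\le R\sqrt{r_n}$, and (3.9) yields

$$F(x_{n+1})+\kappa F(x_{n+1})^2\le E(w_n),\qquad\kappa=\frac{c\lambda^2}{2\sigma R^2}.$$

So $\varphi=\limsup F(x_n)$ and $\psi=\limsup E(w_n)$ are finite and satisfy $\varphi+\kappa\varphi^2\le\psi$. Applying the convex function $E\le F$ to (3.11) gives $\psi\le(1-\delta)\varphi+\delta\psi$, that is, $\psi\le\varphi$. Hence $\varphi=0$. The remaining claims follow from the weak lower semicontinuity of $F$. □

## 5. Conclusions

We have derived the weak convergence theorem of [7] from one descent inequality, Jensen's inequality and a scalar lemma. The proof applies whenever a minimizer exists, $\inf_n\lambda_n>0$ and $\inf_n\alpha_n>-1$. It covers all $\mu\in(0,1)$ and $\delta\in[0,1)$, and it needs neither monotone inertial parameters nor a uniformly continuous gradient. If only the condition $\inf_n\alpha_n>-1$ is dropped, the iterates may fail to converge, but they still form a bounded minimizing sequence.
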